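# The Price of Adapting the Feature Budget in Noisy Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-feature Bayesian quadrature integrates a function of Sobolev smoothness $s>d/2$ from $n$ noisy values with mean-squared error $O(1/n)$, using $n^{d/(2s)}$ features. This budget requires $s$ to be known. We determine the cost of meeting it when $s$ is only known to lie in an interval $[s_0,s_1]$. The domain is a cube, the noise is Gaussian with known variance, and the density is bounded and accessed only through feature means read in a fixed order. If the budget must hold with a fixed probability, the best worst-case mean-squared error has order $n^{-\max\{s_0/s_1,\,4s_0/(4s_0+d)\}}$ for geometry-stabilized designs, $\log n/(n\log\log n)$ for response-independent designs, and $(\log\log n)/n$ for unrestricted sequential designs. If the budget must hold in expectation, the last two orders both become $(\log n)/n$. The lower bounds hold for every ordered feature system and every randomized estimator. The logarithmic upper bounds are attained by Hilbert space Gaussian process quadrature on reflected data, after the number of features has been chosen from replicated finite differences.

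## 1 Introduction

Bayesian quadrature (BQ) estimates $I_p(f)=\int_\Omega fp$ by integrating a Gaussian process fit to $f$ (O'Hagan, 1991). With the Hilbert space Gaussian process (HSGP) approximation of Solin & Särkkä (2020), the fit uses $m$ Laplacian eigenfunctions, and the density $p$ enters only through their $m$ means. Anonymous (2027) analyzes a sequential HSGP-BQ method whose nodes are kept apart by a geometry-stabilization constraint and do not depend on the responses. For $f\in H^s(\Omega)$ and noisy observations, that work shows that $m\asymp n^{d/(2s)}$ features suffice for mean-squared error $O(1/n)$, and that they are necessary over a class of bounded densities. Zhu & Li (2026) obtain the same budget for other operator eigenbases and for random designs.

This budget depends on $s$. Anonymous (2027) suggests estimating $s$, for example by quadratic variations (Loh & Sun, 2023), and leaves data-driven feature selection open. The problem differs from ordinary model selection. Surplus features need not harm the rate $1/n$, so accuracy alone is easy to obtain. The difficulty is to recognize from the data that further features can safely be omitted.

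Adaptation of a resource has been studied in function estimation. Blanchard et al. (2018) give lower and upper bounds for early stopping of a truncated singular value decomposition. Szabó & van Zanten (2020) and Cai & Wei (2022) study adaptation with minimal communication. The first two works meet the barrier set by nonparametric testing rates (Ingster & Suslina, 2003; Carpentier, 2015). These results concern Gaussian sequence or white-noise models, where there is no design to choose. We are not aware of an earlier bound for an adaptive feature budget in quadrature.

We show that the answer is governed by the design. Under the assumptions of Section 2.1, our contributions are the following.

- **Stabilization has a polynomial price.** A procedure with quasi-uniform nodes and error $O(1/n)$ on the $H^{s_0}$ ball must use order $n^{d/(2s_0)}$ features even when $f=0$. We find the exact error forced by any smaller budget. Letting the nodes depend on the responses does not help.
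- **Replication reduces the price to a logarithm.** Without stabilization, the budget $n^{d/(2s)}$ can be met with a fixed probability for every $s\in[s_0,s_1]$. The best error is then of order $\log n/(n\log\log n)$ if the nodes ignore the responses, and $(\log\log n)/n$ otherwise.
- **The whole trade-off is determined.** We give matching bounds when the budget may be exceeded by any factor $\theta\ge1$. No procedure has both error $O(1/n)$ and budget $n^{d/(2s)+o(1)}$ uniformly in $s$. Every fixed excess in the exponent is enough for error $O(1/n)$.

## 2 Bayesian Quadrature with a Data-Driven Feature Budget

### 2.1 Procedures, designs and budgets

Let $\Omega=(-B,B)^d$, $L=B+1$ and $D_L=(-L,L)^d$. The HSGP features are

$$\phi_j(x)=L^{-d/2}\prod_{l=1}^d\sin\frac{\pi j_l(x_l+L)}{2L},\qquad j\in\mathbb N^d .$$

They are listed so that $[b]^d=\{1,\dots,b\}^d$ comes first for every $b$. Their means are $\mu_j=\int_\Omega\phi_jp$. We give $H^s(\mathbb R^d)$ the norm with Fourier weight $(1+|\omega|^2)^s$, and $H^s(\Omega)$ the quotient norm. The unit ball $\mathcal F_s$ of $H^s(\Omega)$ then decreases with $s$.

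**Assumption 1.** *The integrand lies in $\mathcal F_s$ for an unknown $s\in[s_0,s_1]$, where $d/2<s_0<s_1<\infty$ are known.*

**Assumption 2.** *The density lies in $\mathcal P_B=\{p\in C(\overline\Omega):\int p=1,\ p_0/2\le p\le 3p_0/2\}$, where $p_0=(2B)^{-d}$.*

**Assumption 3.** *An evaluation at $x_i\in\overline\Omega$ returns $Y_i=f(x_i)+\epsilon_i$. The errors are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known.*

The class $\mathcal P_B$ is the one in Proposition 3 of Anonymous (2027).

A *procedure* is a measurable algorithm with an internal random seed. At each step it evaluates $f$, reads the next feature mean, or stops and returns $\widehat I$. It makes at most $n$ evaluations and has no other access to $p$. Let $\hat m$ be the number of means it reads. Its risk is

$$\mathcal R=\sup_{f\in\mathcal F_{s_0},\ p\in\mathcal P_B}\mathbb E\big(\widehat I-I_p(f)\big)^2 .$$

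Fix $\alpha\in(0,1)$. For $\theta\ge1$, a procedure is *$\theta$-adaptive* if

$$\mathbb P\big(\hat m\le\theta n^{d/(2s)}\big)\ge1-\alpha\qquad\text{for all }s\in[s_0,s_1],\ f\in\mathcal F_s,\ p\in\mathcal P_B. \tag{1}$$

Let $h_i$ be the fill distance of $X_i=\{x_1,\dots,x_i\}$, and fix $\gamma\in(0,1)$. We compare three classes of designs.

- **Stabilized:** $\operatorname{dist}(x_{i+1},X_i)\ge\gamma h_i$ for all $i$. The nodes may depend on the responses.
- **Response-independent:** the nodes are determined by the seed and $p$. They may repeat, and $\hat m$ may depend on the responses.
- **Sequential:** no restriction.

Write $\mathfrak R^{\rm stab}_{n,\theta}$, $\mathfrak R^{\rm ind}_{n,\theta}$ and $\mathfrak R^{\rm seq}_{n,\theta}$ for the infimum of $\mathcal R$ over $\theta$-adaptive procedures in each class.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,B,s_0,s_1,\sigma,\alpha,\gamma$ and fixed kernel parameters. Throughout, $n$ exceeds a threshold that depends only on these quantities.

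### 2.2 A replicated difference test

Fix an integer $r>s_1$. We extend $f$ by the reflection of Hestenes (1941). Let $c_1,\dots,c_r$ solve $\sum_lc_l(-l)^i=1$ for $0\le i<r$. Let $\chi$ be smooth, equal to one near $0$, and zero for $t\ge\min\{1/2,B/r\}$. In each coordinate in turn, set

$$f(\pm(B+t))=\chi(t)\sum_{l=1}^rc_lf(\pm(B-lt)),\qquad 0<t\le1 .$$

Then continue by odd reflection across the faces of $D_L$. The result is a function $u$ on the torus $\mathbb T=\mathbb R^d/(4L\mathbb Z)^d$ that equals $f$ on $\overline\Omega$. Each value of $u$ combines at most $r^d$ values of $f$ with bounded coefficients. So $u$ can be observed at constant cost, with centered Gaussian noise of bounded variance.

Restriction to $\Omega$ followed by this extension is bounded from $L^2(\mathbb R^d)$ to $L^2(\mathbb T)$ and from $H^r(\mathbb R^d)$ to $H^r(\mathbb T)$. Write $u=\sum_ja_j\phi_j$. Interpolation and Sobolev embedding give

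$$\sum_j|j|^{2s}a_j^2\lesssim1,\qquad\|u\|_\infty\lesssim1\qquad(f\in\mathcal F_s,\ s_0\le s\le s_1). \tag{2}$$

Norms on $\mathbb T$ use the uniform probability measure. Let $\mathcal T_b$ be the trigonometric polynomials with frequencies $\pi j/(2L)$, $j\in\mathbb Z^d$, $|j|_\infty\le b$. Put

$$e_b=\inf_{t\in\mathcal T_b}\|u-t\|_{L^{3/2}(\mathbb T)} .$$

This quantity is nonincreasing in $b$, and it controls the bias of quadrature with $b^d$ features.

Let $X$ be uniform on $\mathbb T$. Let $Z\in\mathbb R^d$ be independent of $X$, with finite moments of all orders and characteristic function supported in $[-\pi/(2L),\pi/(2L)]^d$. For example, its density can be the normalized squared modulus of the Fourier transform of a narrow smooth bump. Define

$$\Delta=\sum_{l=0}^r(-1)^l\binom rl\,u(X+lZ/b).$$

By (2), $|\Delta|\le\Delta_0$ for a constant $\Delta_0\ge1$.

**Test$(b,\delta)$.** For each $i=0,\dots,\lceil\log_2(\Delta_0/\delta)\rceil$, draw $3^i$ independent pairs $(X,Z)$. For each pair, average $\lceil K_0(i+1)4^{-i}\delta^{-2}\rceil$ fresh noisy observations of $\Delta$. The test *passes* if, at every level $i$, all averages have absolute value at most $2^i\delta$.

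**Proposition 1 (Testing a feature budget).** *For $\eta\in(0,1)$ there are constants $K_0$ and $K\ge1$, depending also on $\eta$, such that the following holds for all $b\ge1$ and $\delta\in(0,1]$. The test uses at most $K\delta^{-2}$ evaluations, at response-independent nodes, and its passing probability $\pi_b$ satisfies:*

*(i) $\pi_b\le\exp\{(1-(e_b/\delta)^{3/2})/6\}$ for all $f\in\mathcal F_{s_0}$;*

*(ii) $\pi_b\ge1-\eta$ if $f\in\mathcal F_s$, $s\in[s_0,s_1]$ and $b\ge(K/\delta)^{1/s}$.*

The proof is in Appendix A. The cost does not grow with $b$, because a few locations are measured accurately and many are measured crudely. This allocation is the work-investment idea of Levin (1987), used in $L_p$ property testing by Berman et al. (2014).

### 2.3 Selection and estimation

Put $\bar b=\lceil n^{1/(2s_0)}\rceil$. For an integer $\rho\ge2$, the candidate cutoffs are $b_i=\min\{\rho^{i-1},\bar b\}$, $i=1,\dots,T$, where $T$ is the first index with $b_T=\bar b$.

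**Algorithm 1.** Given $\rho$ and $\delta$, choose $\hat\imath$ by one of two rules.

- *Scan (response-independent).* Run Test$(b_i,\delta)$ once for each $i$. Set $\zeta_i=1$ for a pass and $\zeta_i=-1$ otherwise. Let $\hat\imath$ be the smallest minimizer of $\sum_{l<i}\zeta_l$ over $1\le i\le T$.
- *Search (sequential).* Give each index weight one. In each of $R=\lceil10\log_2T\rceil$ rounds, run Test$(b_i,\delta)$ at a weighted median $i$. After a pass, halve the weights of all $l\ge i$. After a failure, halve those of all $l\le i$. Then draw a constant number $R'$ of rounds uniformly and independently, and test their indices afresh. Let $\hat\imath$ be the smallest index that passes its fresh test, or $T$ if none does.

Next let $N$ be the largest integer with $(rN)^d\le n/2$. Collect fresh observations $y$ of $u$ on the grid $\{-L+2Li/N:1\le i<N\}^d$. With $b=b_{\hat\imath}$, read the first $b^d$ means and return

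$$\widehat I_b=\mu^\top\big(\lambda W^{-1}+\Phi^\top\Phi\big)^{-1}\Phi^\top y. \tag{3}$$

Here $\Phi$ is the feature matrix. The diagonal matrix $W$ holds the spectral weights $W_{jj}\asymp|j|^{-2\nu-d}$ of any fixed Matérn kernel, and $0\le\lambda\lesssim n^{-2\nu/d}$.

Formula (3) is the HSGP-BQ estimator of Anonymous (2027), applied to the reflected data. The weight updates are those of noisy binary search (Karp & Kleinberg, 2007; Emamjomeh-Zadeh et al., 2016). We analyze them directly, since our passing probabilities need not be monotone.

## 3 Error Analysis

### 3.1 The price of adaptation

**Theorem 1 (Exact trade-off between risk and budget).** *Under Assumptions 1–3, uniformly over $\theta\ge1$,*

$$\mathfrak R^{\rm stab}_{n,\theta}\asymp\frac1n+\min\Big\{\theta^{-2s_0/d}n^{-s_0/s_1},\ n^{-4s_0/(4s_0+d)}\Big\},$$

$$\mathfrak R^{\rm ind}_{n,\theta}\asymp\frac Jn,\qquad\mathfrak R^{\rm seq}_{n,\theta}\asymp\frac{\log J}n,\qquad\text{where }\ J=2+\frac{\log n}{\log(\theta\log n)} .$$

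*The last two orders are attained by Algorithm 1. All three lower bounds remain valid if the HSGP features are replaced by any deterministic sequence in $L^1(\Omega)$, which may depend on $n$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix D.

Up to constants, $J$ counts the resolutions that a procedure must tell apart. A response-independent design has to divide its evaluations among them, whereas a sequential design can bisect. At $\theta=1$ the two prices are $\log n/\log\log n$ and $\log\log n$.

For example, take $d=2$ and $s\in[3/2,4]$. The budget for known $s$ ranges from $n^{1/4}$ to $n^{2/3}$. The best stabilized procedure that meets it has risk of order $n^{-3/4}$, while Algorithm 1 attains $(\log\log n)/n$.

**Corollary 1 (Budgets that preserve the rate $1/n$).** *Under Assumptions 1–3, let $\theta=\theta_n\ge1$. For response-independent or sequential designs, risk $O(1/n)$ is attainable if and only if $\liminf_n\log\theta_n/\log n>0$. For stabilized designs, it is attainable if and only if $\liminf_n\theta_nn^{d/(2s_1)-d/(2s_0)}>0$.*

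This follows by reading off the orders in Theorem 1.

Condition (1) tolerates a large $\hat m$ on an event of probability $\alpha$. If that event is charged for, sequential designs lose their advantage.

**Theorem 2 (Budgets in expectation).** *Under Assumptions 1–3, replace the inequality in (1) by $\mathbb E\hat m\le n^{d/(2s)}$. Then the smallest risk is of order $(\log n)/n$ for both response-independent and sequential designs. The scan rule attains it, and the lower bound holds for every feature sequence as in Theorem 1.*

The proof is in Appendices B.2 and D.4.

### 3.2 The obstruction created by separation

Let $\mathbb P_f$ denote the law of a run with integrand $f$ and density $p_0$.

**Proposition 2 (Separated nodes cannot certify a small budget).** *Suppose the nodes are always at pairwise distance at least $q\in(0,1]$. Suppose also that $\mathbb P_{f_0}(\hat m\le m)\ge1-\alpha$ for some integer $m\ge1$ and some $f_0$ with $\|f_0\|_{H^{s_0}(\Omega)}\le1/2$. Then, for any feature sequence as in Theorem 1,*

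$$\mathcal R\gtrsim\min\big\{m^{-2s_0/d},\ q^{4s_0d/(4s_0+d)}\big\}.$$

The proof is in Appendix C.

Quasi-uniform designs have $q\gtrsim n^{-1/d}$. These include the stabilized designs of Anonymous (2027), started from any fixed set of distinct points. The second term is then much larger than $1/n$. So risk $O(1/n)$ forces $\hat m\gtrsim n^{d/(2s_0)}$ with probability greater than $\alpha$ at *every* such $f_0$, however smooth. Here $\alpha$ can be any fixed number below one, and the constant depends on the risk bound.

In particular, estimating $s$ on such a design cannot lower the order of the budget while keeping the uniform guarantee. This is consistent with Loh & Sun (2023), whose results assume a Gaussian random field model.

## 4 Discussion

Geometry stabilization and response independence cost nothing in rate when $s$ is known. When the feature budget must adapt to $s$, the first costs a power of $n$, and the second raises the price from $\log\log n$ to $\log n/\log\log n$. The factor $\log\log n$ cannot be removed by a change of basis, acquisition rule or estimator.

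The results are minimax over $\mathcal P_B$, and they concern access to $p$ through ordered feature means. The lower bounds do not apply to a method that can sample from $p$ or evaluate it. The resource counted is the number of means. In particular, our stabilized upper bound uses an $n$-point smoothing spline, and it serves to show that the lower bound is exact. The logarithmic upper bounds use a uniform bound on $\|p\|_{L^3}$. We do not determine the corresponding prices for densities bounded only in $L^2$.

## A Proof of Proposition 1

**Cost.** Let $i_{\max}$ be the last level, so that $3^{i_{\max}}\le4\Delta_0^2\delta^{-2}$. The number of observations of $\Delta$ is at most

$$\sum_{i\le i_{\max}}3^i\big(1+K_0(i+1)4^{-i}\delta^{-2}\big)\le(6\Delta_0^2+16K_0)\,\delta^{-2}.$$

Each uses at most $(r+1)r^d$ evaluations. Given $(X,Z)$, its noise is centered Gaussian with variance at most a constant $v_0$.

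**Part (i).** We use Jackson's classical construction. For $l\ge1$, the function $x\mapsto\mathbb E\,u(x+lZ/b)$ lies in $\mathcal T_b$, by the support condition on the characteristic function of $Z$. Hence $\mathbb E[\Delta\mid X]=u(X)-t(X)$ for some $t\in\mathcal T_b$. Jensen's inequality gives $\mathbb E|\Delta|^{3/2}\ge e_b^{3/2}$.

Put $w_i=\mathbb P(|\Delta|>2^i\delta)$, which vanishes for $i\ge i_{\max}$. Since $2^{3/2}<3$,

$$(e_b/\delta)^{3/2}\le1+\sum_{i\ge0}2^{3(i+1)/2}w_i\le1+3\sum_{i\ge0}3^iw_i .$$

By symmetry of the noise, each pair at level $i$ causes a failure with probability at least $w_i/2$. The pairs are independent, so $\pi_b\le\exp(-\frac12\sum_i3^iw_i)$. This proves (i).

**Part (ii).** For $s\le r$ we have $|1-e^{\mathrm it}|^r\le2^r|t|^s$. Parseval's identity, (2) and the moments of $Z$ give

$$\mathbb E\Delta^2\le Cb^{-2s}\le C\delta^2/K^2 .$$

A failure at level $i$ requires either $\Delta$ or the averaged noise to exceed $2^{i-1}\delta$ in absolute value. Therefore

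$$1-\pi_b\le\sum_{i\ge0}3^i\Big(4^{1-i}CK^{-2}+2e^{-K_0(i+1)/(8v_0)}\Big).$$

Choose $K_0$ so that the second terms sum to at most $\eta/2$. Then choose $K$ so that the first terms do too, and so that the cost bound holds. ∎

## B Proof of the Upper Bounds

### B.1 Preliminary bounds

**Lemma 1.** *Let $f\in\mathcal F_{s_0}$. From either of the following data sets one can compute a Gaussian vector $\hat a=(\hat a_j)_{j\in[\bar b]^d}$, with known covariance, such that*

$$\sum_{j\in[\bar b]^d}(\mathbb E\hat a_j-a_j)^2\lesssim1/n,\qquad\|\operatorname{Cov}\hat a\|_{\rm op}\lesssim1/n. \tag{4}$$

*(a) The grid data of Algorithm 1. In this case (3) equals $\sum_{j\in[b]^d}\mu_j\hat a_j$ for every $b\le\bar b$.*

*(b) The responses on any deterministic $n$-point design with $h_n\lesssim n^{-1/d}$.*

*Proof.* (a) We have $N\asymp n^{1/d}$, and $\bar b<N$ because $s_0>d/2$. Discrete sine orthogonality gives $\Phi^\top\Phi=(N/2L)^d\,\mathrm{Id}$. So $\tilde a=(2L/N)^d\Phi^\top y$ has covariance of norm $O(1/n)$.

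The bias $\mathbb E\tilde a_j-a_j$ is a signed sum of the coefficients $a_{j'}$ with $j'_l=|j_l+2Nz_l|$, $z\in\mathbb Z^d\setminus\{0\}$. These index sets are disjoint for distinct $j$, and $|j'|\ge N|z|$. By Cauchy–Schwarz and (2),

$$\sum_j(\mathbb E\tilde a_j-a_j)^2\lesssim N^{-2s_0}\sum_{z\ne0}|z|^{-2s_0}\lesssim1/n .$$

The matrix inverted in (3) is diagonal. Thus (3) uses coefficients $\hat a_j=(1-\vartheta_j)\tilde a_j$ that do not depend on $b$, where $\vartheta_j\in[0,1]$ and

$$\vartheta_j\lesssim\lambda N^{-d}|j|^{2\nu+d}\lesssim(|j|/N)^{2\nu+d}\lesssim(|j|/N)^{d/2}.$$

By (2), $\sum_j\vartheta_j^2a_j^2\lesssim1/n$. This gives (4).

(b) Let $Sy$ minimize

$$n^{-1}\sum_i(g(x_i)-y_i)^2+n^{-2s_0/d}\|g\|^2_{H^{s_0}(\Omega)}$$

over $g\in H^{s_0}(\Omega)$. The map $S$ is linear. For small $h_n$, the sampling inequality of Arcangéli & Torrens (2014) states that

$$\|g\|_{L^2(\Omega)}\lesssim h_n^{s_0}\|g\|_{H^{s_0}(\Omega)}+h_n^{d/2}\Big(\sum_ig(x_i)^2\Big)^{1/2}.$$

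Comparing the minimizer with $g=0$ and applying this inequality gives $\|Sy\|_{L^2}\lesssim|y|/\sqrt n$. For the noiseless vector $F=(f(x_i))_i$, comparison with $g=f$ gives $\|SF-f\|_{L^2}\lesssim n^{-s_0/d}\le n^{-1/2}$.

Let $\hat a$ consist of the coefficients of the extension of $Sy$. The extension is bounded in $L^2$, so (4) follows. ∎

In both cases write $\widehat I_b=\sum_{j\in[b]^d}\mu_j\hat a_j$ and $u_b=\sum_{j\in[b]^d}a_j\phi_j$. Bessel's inequality gives $\sum_j\mu_j^2\le\|p\|_{L^2}^2\lesssim1$.

By M. Riesz's theorem, the Fourier projections onto $\mathcal T_b$ are bounded on $L^{3/2}(\mathbb T)$ uniformly in $b$ (Grafakos, 2014, Section 4.1). The projection of $u$ is $u_b$, so $\|u-u_b\|_{L^{3/2}}\lesssim e_b$. Together with (2), (4) and Hölder's inequality, this gives, for $b\le\bar b$,

$$\mathbb E\big(\widehat I_b-I_p(u_b)\big)^2\lesssim1/n,\qquad|I_p(f)-I_p(u_b)|\lesssim e_b\le\|u-u_b\|_{L^2}\lesssim b^{-s_0}. \tag{5}$$

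In Algorithm 1, the cutoff $\hat b=b_{\hat\imath}$ is independent of the grid data. The mean-squared error is therefore $O(1/n+\mathbb Ee_{\hat b}^2)$.

We will choose parameters satisfying

$$Kn^{-1/2}\le\delta\le1,\qquad2\rho\le\theta^{1/d}(\delta\sqrt n/K)^{1/s_1}. \tag{6}$$

Then $e_{\bar b}\lesssim\delta$. For $f\in\mathcal F_s$, let $i^*$ be the first index with $b_{i^*}\ge(K/\delta)^{1/s}$. It exists by (6), and

$$b_{i^*}\le\rho(K/\delta)^{1/s}\le\rho\,n^{1/(2s)}(\delta\sqrt n/K)^{-1/s_1}\le\tfrac12\theta^{1/d}n^{1/(2s)}. \tag{7}$$

So (1) holds as soon as $\mathbb P(\hat\imath>i^*)\le\alpha$.

### B.2 Response-independent designs

Choose $\eta$ with $2\sqrt\eta\le\alpha2^{-d-1}$.

**Budget.** If $\hat\imath=i^*+k$ with $k\ge1$, then more than half of the tests $i^*,\dots,i^*+k-1$ fail. By Proposition 1(ii), this has probability at most $(2\sqrt\eta)^k$. Summing over $k$ gives $\mathbb P(\hat\imath>i^*)\le\alpha$. When $\rho=2$, we also get

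$$\mathbb E\hat m\le b_{i^*}^d\sum_{k\ge0}(2^{d+1}\sqrt\eta)^k\le2b_{i^*}^d\le\theta n^{d/(2s)}. \tag{8}$$

**Bias.** Let $A$ exceed a large constant, so that $A\delta>e_{\bar b}$. Put $w=\exp\{(1-A^{3/2})/6\}$. Suppose $e_{\hat b}\ge A\delta$, and let $i<T$ be the last index with $e_{b_i}\ge A\delta$. This index is not random.

Then $\hat\imath\le i$, and minimality gives $\sum_{l=\hat\imath}^i\zeta_l\ge0$. So for some $k\ge1$, at least half of the tests $i-k+1,\dots,i$ pass. By Proposition 1(i), each of them passes with probability at most $w$. Hence

$$\mathbb P(e_{\hat b}\ge A\delta)\le\sum_{k\ge1}(2\sqrt w)^k\le4\sqrt w .$$

Integrating this tail gives $\mathbb Ee_{\hat b}^2\lesssim\delta^2$.

**Parameters.** For Theorem 1 take $\delta^2=K'J/n$ and $\rho=\lceil2\theta^{1/d}J^{1/(2s_1)}\rceil$. Condition (6) holds when the constant $K'$ is large.

Since $\log x\le\sqrt x$, we have $\theta J\ge\sqrt{\theta\log n}$. Thus $\log\rho\gtrsim\log(\theta\log n)$, and $T\le CJ$ with $C$ independent of $K'$. The tests use at most $CKn/K'$ evaluations, which is at most $n/2$ for large $K'$. The risk is $O(J/n)$.

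For Theorem 2 take $\theta=1$, $\rho=2$ and $\delta^2=K'(\log n)/n$. Then (6) holds and $T\lesssim\log n$, so the evaluation count is again at most $n/2$ for large $K'$. Equation (8) gives the budget, and the risk is $O((\log n)/n)$. ∎

### B.3 Sequential designs

Take $\eta=\alpha/20$, and choose $R'$ with $(1-\eta/5)^{R'}\le\alpha/2$. Call an index $i$ *good* if $i\le i^*$ and $\pi_{b_i}\ge\eta$. The index $i^*$ is good.

**Budget.** Each round multiplies the total weight by at most $3/4$. If the weight of $i^*$ is halved $H$ times, then $2^{-H}\le T(3/4)^R$. Hence

$$H\ge R\log_2(4/3)-\log_2T\ge0.3R .$$

Consider a round whose index $i$ is not good. It halves the weight of $i^*$ only if $i<i^*$ and the test passes, or $i>i^*$ and the test fails. Given the past, this has probability at most $\eta$. By Markov's inequality, more than $0.1R$ such halvings occur with probability at most $10\eta=\alpha/2$.

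Otherwise, at least $0.2R$ rounds have good indices. Each of the $R'$ final trials then selects a good index and passes with probability at least $\eta/5$. It follows that $\mathbb P(\hat\imath>i^*)\le\alpha$.

**Bias.** The final tests use fresh data. By Proposition 1(i),

$$\mathbb Ee_{\hat b}^2\le e_{\bar b}^2+R'\max_i\pi_{b_i}e_{b_i}^2\lesssim\delta^2 .$$

**Parameters.** Take $\delta^2=K'(\log J)/n$ and $\rho=\lceil2\theta^{1/d}\rceil$. Condition (6) holds for large $K'$.

If $\theta\ge\log n$, then $T\lesssim J$. Otherwise $J\ge\log n/(2\log\log n)$, and $T\lesssim\log n\lesssim J^2$. In both cases $R+R'\lesssim\log J$, so the tests use at most $n/2$ evaluations for large $K'$. The risk is $O((\log J)/n)$. ∎

### B.4 Stabilized designs

Choose each node as far as possible from the earlier ones. This design is stabilized. Its nodes are $h_n$-separated, so $h_n\lesssim n^{-1/d}$ and Lemma 1(b) applies. We give one procedure for each term of the minimum in Theorem 1.

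The fixed cutoff $b=\min\{\bar b,\lfloor\theta^{1/d}n^{1/(2s_1)}\rfloor\}$ satisfies (1). By (5), its risk is $O(1/n+\theta^{-2s_0/d}n^{-s_0/s_1})$.

The second procedure is a residual rule in the manner of Blanchard et al. (2018). Put

$$\delta=n^{-2s_0/(4s_0+d)},\qquad b'=\lceil\delta^{-1/s_0}\rceil\le\bar b,\qquad\rho=\lfloor(\delta\sqrt n)^{1/s_1}/2\rfloor .$$

Cap the candidates at $b'$ instead of $\bar b$. Since $\rho$ grows as a power of $n$, we have $T\lesssim1$. Define $i^*$ with $K=1$. It exists because $b'\ge\delta^{-1/s}$, and (7) holds.

Let

$$G_i=\sum_{j\in[b']^d\setminus[b_i]^d}(\hat a_j^2-\operatorname{Var}\hat a_j),\qquad g_i=\mathbb EG_i\ge0 .$$

A Gaussian vector with mean $z$ and covariance $\Gamma$ has squared norm with variance $2\operatorname{tr}\Gamma^2+4z^\top\Gamma z$. Since $(b')^d/n^2\asymp\delta^4$ and $1/n\le\delta^2$, (4) gives

$$\operatorname{Var}G_i\lesssim\delta^4+\delta^2g_i .$$

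By (2) and (4), $g_{i^*}\lesssim\delta^2$ and $\|u-u_{b_i}\|_{L^2}^2\lesssim g_i+\delta^2$.

Let $\hat\imath$ be the first index with $G_i\le K'\delta^2$. It exists because $G_T=0$. For large $K'$, Chebyshev's inequality gives $\mathbb P(\hat\imath>i^*)\le\alpha$. It also gives $\mathbb P(\hat\imath=i)\lesssim\delta^2/g_i$ whenever $g_i>2K'\delta^2$. Hence $\mathbb Eg_{\hat\imath}\lesssim\delta^2$.

Return $\widehat I_{b_{\hat\imath}}$, and bound its squared stochastic error by the sum of the $T$ squared errors in (5). The risk is $O(\delta^2)$. ∎

## C Proof of Proposition 2

In Appendices C and D, the features are an arbitrary sequence in $L^1(\Omega)$. Let $V_m$ be the span of the constant function and the first $m$ features. Put $\beta=(1-\alpha)/4$.

### C.1 Preliminary bounds

The first lemma perturbs the density orthogonally to the features, as in the proof of Proposition 3 of Anonymous (2027). Here the number of features is random.

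**Lemma 2.** *For every $f\in\mathcal F_{s_0}$ and $m\ge0$,*

$$\mathcal R\ge\frac{p_0^2}{16}\operatorname{dist}_{L^1(\Omega)}(f,V_m)^2\,\mathbb P_f(\hat m\le m).$$

*Proof.* Let $D$ denote the distance. Embed $L^1(\Omega)$ isometrically in $C(\overline\Omega)^*$, and let $E\subset C(\overline\Omega)$ be the common kernel of $V_m$. Since $V_m$ is finite-dimensional, it is the annihilator of $E$. By Hahn–Banach, the norm of $f$ as a functional on $E$ is $D$. So there is $g\in E$ with $\|g\|_\infty\le1$ and $\int fg\ge D/2$.

The densities $p_\pm=p_0(1\pm g/2)$ lie in $\mathcal P_B$ and share their first $m$ means with $p_0$. Run the procedure under all three densities with the same seed and noise. If the run under $p_0$ reads at most $m$ means, the three outputs coincide. Since $I_{p_+}(f)-I_{p_-}(f)\ge p_0D/2$, the average of the two squared errors on that event is at least $(p_0D/4)^2$. ∎

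We now define the hard integrands. Fix an integer $k\ge2$, a shift $U\in\mathbb R^d$, and $\varepsilon\in(0,1/4]$. Let $\mathcal Q$ be the set of cubes

$$U+(2B/k)\big(z+[0,1)^d\big),\qquad z\in\mathbb Z^d,$$

that meet $\overline\Omega$. There are at most $(k+1)^d$ of them. The *core* $Q^\circ$ of $Q$ is the concentric cube scaled by $1-2\varepsilon$.

Choose smooth functions $0\le\psi_Q\le1$, supported in the interior of $Q$ and equal to one on $Q^\circ$. Their derivatives of order $l\le r$ can be taken $O((k/\varepsilon)^l)$. For independent uniform signs $\xi_Q$, put

$$f_\xi=\delta\sum_{Q\in\mathcal Q}\xi_Q\psi_Q .$$

Interpolating between the $L^2(\mathbb R^d)$ and $H^r(\mathbb R^d)$ norms gives a constant $C_0\ge1$ with

$$\|f_\xi\|_{H^s(\Omega)}\le C_0\delta(k/\varepsilon)^s,\qquad0\le s\le r. \tag{9}$$

**Lemma 3.** *Put $m(k)=\lfloor k^d/200\rfloor$. There are constants $k_*$ and $c_*>0$ with the following property. If $k\ge k_*$, all functions $f_0+f_\xi$ lie in $\mathcal F_{s_0}$, and $\mathcal R<c_*\delta^2$, then*

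$$\mathbb E_\xi\,\mathbb P_{f_0+f_\xi}\big(\hat m\le m(k)\big)\le\beta .$$

*Proof.* Let $M\ge(k-1)^d$ be the number of cubes contained in $\overline\Omega$. For large $k$, the space $V=V_{m(k)}+\mathbb Rf_0$ has dimension at most $M/100$.

Assign to $g\in V$ the sign pattern on these cubes that is $+1$ exactly where $\int_{Q^\circ}g>0$. The positivity sets of a vector space have VC dimension at most the dimension of the space. By Sauer's lemma (Sauer, 1972), the number of patterns is at most

$$\sum_{l\le M/100}\binom Ml\le(100e)^{M/100}\le e^{M/16}.$$

By Hoeffding's inequality, $\xi$ differs from a given pattern in at most $M/4$ places with probability at most $e^{-M/8}$. So with probability at least $1-e^{-M/16}$, it differs from every pattern in more than $M/4$ places.

Where $\xi_Q$ differs from the pattern of $g$, we have $\xi_Q\int_{Q^\circ}g\le0$, and therefore

$$\int_{Q^\circ}|f_\xi-g|\ge\delta|Q^\circ|\ge\delta(B/k)^d .$$

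Thus $\operatorname{dist}_{L^1}(f_0+f_\xi,V_{m(k)})\ge\delta(B/2)^d/4$ with probability at least $1-e^{-M/16}$. By Lemma 2, the probability in the statement is at most $C\mathcal R/\delta^2+e^{-M/16}$. Choose $c_*$ small and $k_*$ large. ∎

### C.2 The testing bound

We use the random-sign method of Ingster & Suslina (2003), with an added step for nodes that depend on the responses.

Let $k\ge k_*$ be the smallest integer with $m(k)\ge m$ and $k\ge q^{-2d/(4s_0+d)}$. Take $U=0$, $\varepsilon=1/4$ and $\delta=ck^{-s_0}$. For small $c$, (9) puts every $f_0+f_\xi$ in $\mathcal F_{s_0}$. Define

$$S_Q=\frac\delta{\sigma^2}\sum_i\psi_Q(x_i)\big(Y_i-f_0(x_i)\big),\qquad v_Q=\frac{\delta^2}{\sigma^2}\sum_i\psi_Q(x_i)^2 .$$

Separation bounds the number of nodes in each cube. Hence $v_Q\le v:=C\delta^2(1+(kq)^{-d})$, and

$$|\mathcal Q|v^2\lesssim c^4\big(k^{d-4s_0}+k^{-d-4s_0}q^{-2d}\big)\lesssim c^4. \tag{10}$$

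The $\psi_Q$ have disjoint supports, and each node is determined before its response is seen. Conditioning on one observation at a time therefore gives, for all real $(t_Q)$,

$$\mathbb E_{f_0}\exp\sum_Q\big(t_QS_Q-t_Q^2v_Q/2\big)=1. \tag{11}$$

The likelihood ratio of the mixture $\mathbb E_\xi\mathbb P_{f_0+f_\xi}$ to $\mathbb P_{f_0}$ is $\Lambda=\prod_Qe^{-v_Q/2}\cosh S_Q$.

Let $Z_Q$ be standard normal variables, independent of each other and of the run. Set $S_Q'=S_Q+\sqrt{v-v_Q}\,Z_Q$. By (11), the joint moment generating function of the $S'_Q$ under $\mathbb P_{f_0}$ is $\exp(v\sum_Qt_Q^2/2)$. They are thus independent $\mathcal N(0,v)$ variables.

Moreover, $\Lambda$ is the conditional expectation of $\prod_Qe^{-v/2}\cosh S_Q'$ given the run. By Jensen's inequality,

$$\mathbb E_{f_0}\Lambda^2\le(\cosh v)^{|\mathcal Q|}\le\exp(|\mathcal Q|v^2/2).$$

By (10), for small $c$ the mixture is within total variation distance $\beta$ of $\mathbb P_{f_0}$. It then gives the event $\{\hat m\le m(k)\}$ probability at least $3\beta$. Lemma 3 forces

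$$\mathcal R\ge c_*\delta^2\gtrsim\min\big\{m^{-2s_0/d},\ q^{4s_0d/(4s_0+d)}\big\}.\qquad∎$$

## D Proof of the Lower Bounds

Every procedure has $\mathcal R\gtrsim1/n$, by the two-point bound for the constant integrands $\pm cn^{-1/2}$.

A volume comparison gives $h_i\gtrsim i^{-1/d}$. Stabilized nodes are therefore separated by some $q\asymp n^{-1/d}$. Proposition 2, with $f_0=0$ and $m=\lfloor\theta n^{d/(2s_1)}\rfloor$, now gives the stabilized lower bound of Theorem 1.

For the other two lower bounds of Theorem 1, we may assume that $J$ exceeds any prescribed constant.

### D.1 A sequence of resolutions

Fix $1/(2s_1)<\kappa<\kappa'<1/(2s_0)$. Let $\delta$ satisfy $1\le n\delta^2\le\log n$. In this appendix put

$$\varepsilon=(\log n)^{-2},\qquad\rho=\lceil(\theta\log n)^5\rceil,\qquad k_i=\lceil n^\kappa\rceil\rho^i,\qquad m_i=m(k_i).$$

Let $T$ be the largest index with $k_T\le n^{\kappa'}$. For large $J$, we have $T\ge c'J$ with a constant $c'>0$.

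Draw one shift $U$ uniformly from $[0,2B)^d$ and use it at all levels, so that the partitions are nested. Let $\Pi_i$ be the joint law of $U$, the seed and the responses, when the density is $p_0$ and the integrand is $f_\xi$ with $k=k_i$.

For $0\le i\le T$, define $t_i$ by $C_0\delta(k_i/\varepsilon)^{t_i}=1$. Since $\delta=n^{-1/2+o(1)}$ and $n^\kappa\le k_i\le n^{\kappa'}$, we have $t_i\in[s_0,s_1]$. By (9), the integrands at level $i$ lie in $\mathcal F_{t_i}$. As $d/t_i<2$, their budget satisfies

$$\theta n^{d/(2t_i)}=\theta(k_i/\varepsilon)^d(C_0\delta\sqrt n)^{d/t_i}\le\theta k_i^d(\log n)^{2d+2}\le m_{i+1}.$$

Suppose that a $\theta$-adaptive procedure has $\mathcal R<c_*\delta^2$. Apply Lemma 3 for each value of $U$, and use (1). This gives

$$\Pi_i(\hat m\le m_i)\le\beta,\qquad\Pi_i(\hat m\le m_{i+1})\ge4\beta,\qquad0\le i\le T. \tag{12}$$

So $\hat m$ identifies the resolution with probability at least $3\beta$. We show that this is impossible when $\delta$ is small.

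### D.2 Sequential designs

Let $\mathbb P_0$ be the law under $f=0$, with an independent $U$ adjoined. Since $|f_\xi|\le\delta$, the chain rule and convexity of the Kullback–Leibler divergence give $\mathrm{KL}(\Pi_i\|\mathbb P_0)\le n\delta^2/(2\sigma^2)$. By data processing, every event $A$ satisfies

$$\Pi_i(A)\log\frac1{\mathbb P_0(A)}-\log2\le\frac{n\delta^2}{2\sigma^2}. \tag{13}$$

The events $A_i=\{m_i<\hat m\le m_{i+1}\}$ are disjoint, so $\mathbb P_0(A_i)\le1/T$ for some $i\le T$. By (12), $\Pi_i(A_i)\ge3\beta$. Hence

$$n\delta^2\ge2\sigma^2(3\beta\log T-\log2).$$

Take $n\delta^2=c\log J$ with $c$ small. For large $J$, this choice lies in $[1,\log n]$ and violates the last inequality. Therefore $\mathcal R\ge c_*c\,(\log J)/n$. ∎

### D.3 Response-independent designs

We show that the divergences between neighboring resolutions telescope. Let $\widetilde\Pi_i$ be defined like $\Pi_i$, with $f_\xi$ replaced by the step function $\delta\sum_Q\xi_Q\mathbf 1_Q$.

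The nodes are independent of $U$. Each node therefore misses the cores with probability at most $2d\varepsilon$. The two integrands agree on the cores and differ by at most $\delta$ elsewhere. Conditioning on the signs, the shift and the seed gives

$$\mathrm{KL}(\Pi_i\|\widetilde\Pi_i)\le\frac{d\varepsilon n\delta^2}{\sigma^2}\le\frac d{\sigma^2\log n}. \tag{14}$$

Now condition only on $U$ and the seed. This fixes the nodes, say $n'\le n$ of them. Let $H_i$ be the differential entropy of the response vector under $\widetilde\Pi_i$.

Group the responses according to the cubes of level $i+1$. Under both $\widetilde\Pi_i$ and $\widetilde\Pi_{i+1}$, each group is one uniform sign times $(\delta,\dots,\delta)$, plus noise. Under $\widetilde\Pi_{i+1}$ the groups are independent. So the conditional law under $\widetilde\Pi_{i+1}$ is the product of the group marginals under $\widetilde\Pi_i$. The conditional divergence of $\widetilde\Pi_i$ from $\widetilde\Pi_{i+1}$ is therefore exactly $H_{i+1}-H_i$.

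Each $H_i$ is at least the entropy of the noise. Each response has variance $\sigma^2+\delta^2$. Thus

$$\frac{n'}2\log(2\pi e\sigma^2)\le H_i\le\frac{n'}2\log\big(2\pi e(\sigma^2+\delta^2)\big).$$

Summing over $i$, and then averaging over $U$ and the seed, gives

$$\sum_{i=0}^{T-1}\mathrm{KL}(\widetilde\Pi_i\|\widetilde\Pi_{i+1})\le\frac{n\delta^2}{2\sigma^2}. \tag{15}$$

By (12), the probabilities of $\{\hat m\le m_{i+1}\}$ under $\Pi_i$ and $\Pi_{i+1}$ differ by at least $3\beta$. By (14) and Pinsker's inequality, the total variation distance between $\widetilde\Pi_i$ and $\widetilde\Pi_{i+1}$ is at least $\beta$ for large $n$. By Pinsker's inequality again, every term in (15) is at least $2\beta^2$. Hence

$$n\delta^2\ge4\sigma^2\beta^2T\ge4\sigma^2\beta^2c'J .$$

Take $n\delta^2=cJ$ with $c$ small. For large $J$, this choice lies in $[1,\log n]$ and violates the last inequality. Therefore $\mathcal R\ge c_*cJ/n$. This completes the proof of Theorem 1. ∎

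### D.4 Budgets in expectation

This is a constrained-risk argument in the spirit of Brown & Low (1996). Take $k=\lceil n^\kappa\rceil$, $\varepsilon=1/4$, $U=0$ and $\delta^2=c(\log n)/n$. Since $\kappa<1/(2s_0)$, (9) puts every $f_\xi$ in $\mathcal F_{s_0}$.

Let $A=\{\hat m>m(k)\}$. The budget at $f=0\in\mathcal F_{s_1}$ and Markov's inequality give

$$\mathbb P_0(A)\lesssim n^{-d(\kappa-1/(2s_1))}.$$

If $\mathcal R<c_*\delta^2$, Lemma 3 gives $\mathbb E_\xi\mathbb P_{f_\xi}(A)\ge1-\beta\ge3/4$. Inequality (13) also holds for this mixture, and it yields

$$\frac{c\log n}{2\sigma^2}\ge\frac{3d}4\Big(\kappa-\frac1{2s_1}\Big)\log n-O(1).$$

This is false for small $c$ and large $n$. Hence $\mathcal R\gtrsim(\log n)/n$ for every sequential procedure that meets the budget in expectation. Together with Appendix B.2, this proves Theorem 2. ∎
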